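# From Two to Many Strategies in Highest-earning Imitation Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population whose members copy the highest earner may never settle. For two strategies and polynomial utilities obeying transversality and boundary conditions, Aghaeeyan and Ramazi proved that the invariant measures concentrate near the equilibria of the mean dynamics as the population size $N$ grows. We replace this limit by an explicit approximation and allow any number of strategies. Suppose that the utility of each strategy is a continuous function of its own share, and that no unused strategy ties at an equilibrium. These conditions include the earlier setting. Then, for large $N$, every invariant measure is within $e^{-cN}$ in total variation of a mixture of explicit laws, under each of which the number of players of every strategy varies by at most one. The same holds for the law of the state after $O(N^3)$ steps from any initial condition. In the earlier setting, we determine the error for invariant measures up to a polynomial factor. Without the own-share condition, concentration can fail: we give a three-strategy matrix game with invariant measures that converge to a periodic orbit.

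## I. Introduction

People who choose a route, a product or a technology often copy whoever is doing best. When individuals earn differently from the same choice, this rule can keep a population moving forever. Fu and Ramazi [3] characterized the resulting fluctuation sets for two-strategy matrix games in finite populations.

Aghaeeyan and Ramazi [1] studied the large-population limit using the stochastic approximation theory of Roth and Sandholm [5]. Their main theorem concerns two strategies and polynomial utilities with transversality and boundary conditions. It says that the invariant measures concentrate near the equilibria of a differential inclusion. It gives no rate, does not exclude the non-attracting equilibria, and does not describe the fluctuations that remain. The case of more than two strategies is left open in [1]. The companion results for best responders [2] and for mixed populations [4] are also qualitative and restricted to two strategies.

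Quantitative results exist for other imitation rules when all agents have the same payoffs. Ackermann et al. [6] bound convergence times for a sampling rule in congestion games. Zino, Como and Fagnani [7] prove long persistence near stable states for pairwise imitation in potential games. The rule considered here is discontinuous, and its outcome depends on which types are present among the players of each strategy.

This paper makes three contributions.

First, we allow any number of strategies and continuous utilities, provided that the utility of a strategy depends only on its own share (Assumption 1) and no unused strategy ties at an equilibrium (Assumption 2). We identify every invariant measure, up to an exponentially small error in total variation, as a mixture of explicit laws with fluctuations of at most one agent (**Theorem 3**, the main result). From any initial state, this description applies after $O(N^3)$ steps, and the one-agent bound holds with high probability over exponentially long windows (**Theorem 2**).

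Second, under the hypotheses of [1], we show that only attracting equilibria contribute, and we find the error up to a polynomial factor (**Corollary 1**). Example 1 shows that the exponential order cannot be improved. It also shows that the amplitude over an *infinite* horizon can stay arbitrarily close to one. Thus [1, Corollary 1] fails if amplitude is understood as in [2, Definition 2], although the main theorem of [1] is unaffected.

Third, we answer the question about more than two strategies. Concentration near equilibria holds whenever the maximum utilities have a potential (**Proposition 2**). It fails in a matrix game with three strategies and two types (**Theorem 4**).

The proof of the main result avoids differential inclusions. We add one fictitious agent who plays the currently preferred strategy. As long as all types are represented in each used strategy, the enlarged population performs exact best responses in a congestion game with $N+1$ players. This lets us use the potential of Rosenthal [8] and its rank version due to Ieong et al. [9]. The main difficulty is to control strategies with so few players that some types are missing from them.

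**Notations.** We write $[m]=\{1,\dots,m\}$, $\Delta$ for the probability simplex in $\mathbb R^m$, and $\mathbf e_s$ for its vertices. The support of a vector is the set of indices of its nonzero entries. For a signed measure on a finite set, $\|\cdot\|$ is the $\ell^1$ norm. The positive constants $c$ and $C$, the constants in $O(\cdot)$, and the threshold in "large $N$" depend only on the utilities and the type proportions.

## II. Problem Formulation

There are $N$ agents, $m\ge2$ strategies and $p$ types. Type $i$ has $\rho_iN$ members. The proportions $\rho_i>0$ are fixed, and $N$ ranges over the values that make every $\rho_iN$ an integer.

Let $n_{i,s}$ be the number of type-$i$ agents playing $s$. The *population state* is $\mathbf x=(n_{i,s}/N)_{i,s}$. Put $n_s=\sum_in_{i,s}$ and $\mathbf y=\mathbf n/N\in\Delta$. A type-$i$ agent playing $s$ earns $u_{i,s}(\mathbf y)$, where $u_{i,s}$ is continuous. The *highest earning* and the *maximum utility* of $s$ are
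$$
h(\mathbf x)=\max\{u_{i,s}(\mathbf y):n_{i,s}>0\},\qquad \bar u_s(\mathbf y)=\max_{i\in[p]}u_{i,s}(\mathbf y).
$$
The *preferred strategy* $b(\mathbf x)$ is the smallest strategy played by an agent who earns $h(\mathbf x)$.

At each time $k$, an agent $A_k$ is drawn uniformly and independently of the past. She replaces her current strategy $S_k$ by $b(k)=b(\mathbf x(k))$. This defines a finite Markov chain with transition matrix $P$. For $m=2$, with $\mathtt A=1$, $\mathtt B=2$ and polynomial utilities, it is the chain of [1], including the tie-breaking rule.

**Definition 1.** A point $\mathbf y\in\Delta$ is an *equilibrium* if $\bar u_s(\mathbf y)$ is the same for all $s$ in its support. This common number is its *value*. The compact set of equilibria is denoted by $\mathcal Q$.

**Assumption 1.** Each $u_{i,s}(\mathbf y)$ depends only on $y_s$. We then write $u_{i,s}(y_s)$ and $\bar u_s(y_s)$.

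**Assumption 2.** If $\mathbf y$ is an equilibrium with value $v$ and $y_s=0$, then $u_{i,s}(\mathbf y)\ne v$ for every type $i$.

No monotonicity is required, and equilibria need not be isolated. Assumption 1 is automatic when $m=2$.

*Remark 1.* For Lipschitz utilities satisfying Assumption 1, Assumption 2 is generic. Add a constant $\alpha_s$ to all utilities of strategy $s$. Suppose Assumption 2 then fails for a type $i$, a strategy $s$ and an equilibrium $\mathbf y$ with support $\mathcal T$. Then
$$(\alpha_t-\alpha_s)_{t\in\mathcal T}=(u_{i,s}(0)-\bar u_t(y_t))_{t\in\mathcal T}.$$
The right side lies in a Lipschitz image of a simplex of dimension $|\mathcal T|-1$, which is a null set in $\mathbb R^{\mathcal T}$. So Assumption 2 holds for almost every $\boldsymbol\alpha$.

The following two populations will show the limits of our results. Their utilities are affine, so both are matrix games.

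**Example 1.** Let $m=2$, let $\theta\in(0,1/6)$ be rational, and let $\boldsymbol\rho=(1-\theta,\theta/2,\theta/2)$. With $y$ the share of $\mathtt A$-players, set
$$
\begin{array}{ll}
u_{1,\mathtt A}=3\theta-y, & u_{1,\mathtt B}=0,\\
u_{2,\mathtt A}=1-3\theta-y,\quad & u_{2,\mathtt B}=2-2y/\theta,\\
u_{3,\mathtt A}=y-1+\theta, & u_{3,\mathtt B}=-1.
\end{array}
$$

**Example 2.** Let $m=3$, with strategies indexed modulo 3, and let $\boldsymbol\rho=(19/20,1/20)$. The majority avoids crowded strategies and the minority plays rock–paper–scissors:
$$
u_{1,s}(\mathbf y)=7(1-8y_s),\qquad u_{2,s}(\mathbf y)=y_{s-1}-2y_{s+1}.
$$

## III. Background

For $m=2$, regard $\bar u_{\mathtt A}-\bar u_{\mathtt B}$ as a function of the share of $\mathtt A$-players. We call the population *regular* if it meets the hypotheses of [1]:

- The utilities are distinct polynomials.
- The function $\bar u_{\mathtt A}-\bar u_{\mathtt B}$ is negative at $0$ and positive at $1$.
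- At each of its zeros, each maximum is attained by a single type, and the two polynomials cross transversally.

A zero is *attracting* if the sign changes there from positive to negative. The second condition implies Assumption 2, so every regular population satisfies both of our assumptions.

**Theorem 1** ([1, Theorem 2]). *For a regular population, let $\mu_N$ be invariant probability measures. Then $\mu_N(\mathcal O)\to1$ for every open set $\mathcal O$ containing $\{\boldsymbol\rho\mathbf y^\top:\mathbf y\in\mathcal Q\}$.*

We do not use Theorem 1. We use the following standard facts.

**(F1)** If $Z$ is a sum of martingale differences, the $j$th of which lies conditionally in an interval of length $l_j$, then $\mathbb P(|Z|\ge a)\le2\exp(-2a^2/\sum_jl_j^2)$. This is the Azuma–Hoeffding inequality.

**(F2)** Consider the random walk on the permutations of $\{0,\dots,N\}$ that multiplies by a uniformly chosen transposition $(0\ a)$, $a\in[N]$. Its eigenvalues are integer multiples of $1/N$ [10], [11].

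**(F3)** Let $Q$ be an irreducible chain that is reversible with respect to $\pi$. If its eigenvalues other than $1$ have modulus at most $\lambda$, then $\|Q^k(x,\cdot)-\pi\|\le\pi(x)^{-1/2}\lambda^k$ [12, Ch. 12].

## IV. Markov Chain and Abstract Dynamics

### A. Distribution of the types

Call a state *$\delta$-diverse* if every strategy with at least $\delta N$ players is played by every type. The first lemma needs neither assumption.

**Lemma 1.** *Let $\delta\in(0,1)$, $\eta=\delta\min_i\rho_i$ and $k_0=\lceil N\ln(2/\eta)\rceil$. For every initial state and every $k\ge k_0$,*
$$
\mathbb P\Big(\max_{i,s}|n_{i,s}(k)-\rho_in_s(k)|\ge\eta N\Big)\le\beta_N:=2mp\,e^{-\eta^2N/8}.
$$
*In particular, $\mathbf x(k)$ is $\delta$-diverse with probability at least $1-\beta_N$. Both bounds also hold under any invariant measure.*

*Proof.* Fix $i,s$ and let $D_k=n_{i,s}(k)-\rho_in_s(k)$. Then
$$
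D_{k+1}-D_k=\big(1\{A_k\text{ has type }i\}-\rho_i\big)\big(1\{b(k)=s\}-1\{S_k=s\}\big).
$$
This increment lies in $[-1,1]$. Its conditional mean is $-D_k/N$, whatever $b(k)$ is. With $\lambda=1-1/N$, it follows that
$$D_k=\lambda^kD_0+\sum_{j=1}^k\lambda^{k-j}\xi_j,$$
where the $\xi_j$ are martingale differences lying conditionally in intervals of length 2. For $k\ge k_0$, the first term has modulus at most $\eta N/2$. Since $\sum_{j\ge0}\lambda^{2j}\le N$, (F1) and a union bound give the inequality.

A state that is not $\delta$-diverse has $n_{i,s}=0$ and $\rho_in_s\ge\eta N$ for some $i,s$. For an invariant measure, draw the initial state from that measure. ∎

### B. Stable allocations

From here through Section VI-B, Assumptions 1 and 2 are in force. In the proofs we take all utilities to have values in $[0,1]$. A common increasing affine transformation achieves this without changing the chain.

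Order the pairs $(s,r)\in[m]\times\{0,\dots,N\}$ as follows. Write $(s,r)\succ(t,r')$ if $\bar u_s(r/N)>\bar u_t(r'/N)$, or if these numbers are equal and $s<t$. This is a strict partial order in which pairs with different strategies are always comparable.

In a $\delta$-diverse state with preferred strategy $b$,
$$
(b,n_b)\succ(t,n_t)\quad\text{for every }t\ne b\text{ with }n_t\ge\delta N.\tag{1}
$$
Indeed, $\bar u_b(y_b)\ge h\ge\bar u_t(y_t)$. If both are equalities, then a highest earner plays $t$, and so $b<t$.

**Definition 2.** The *abstract state* is $\mathbf z(k)=\mathbf n(k)+\mathbf e_{b(k)}$. A vector $\mathbf z\in\mathbb Z_{\ge0}^m$ with sum $N+1$ is a *stable allocation* if no entry equals 1 and
$$
(s,z_s-1)\succ(t,z_t)\quad\text{for all distinct }s,t\text{ in the support of }\mathbf z.\tag{2}
$$
The set of stable allocations is denoted by $\mathcal Z_N$.

The abstract state is useful because of the two identities
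$$
\mathbf z(k)=\mathbf n(k+1)+\mathbf e_{S_k},\qquad \mathbf z(k+1)=\mathbf n(k+1)+\mathbf e_{b(k+1)}.\tag{3}
$$
For any real function $w$ on pairs, define the Rosenthal potential $\Phi_w(\mathbf z)=\sum_s\sum_{r=0}^{z_s-1}w(s,r)$. With primes denoting time $k+1$, (3) gives
$$
\Phi_w(\mathbf z(k+1))-\Phi_w(\mathbf z(k))=w(b',n'_{b'})-w(S_k,n'_{S_k}).\tag{4}
$$
Both terms on the right are evaluated at the same state, so (1) compares them without any discretization error.

For $\mathbf z\in\mathcal Z_N$, the *class* $\mathcal C_{\mathbf z}$ consists of the states with $\mathbf n=\mathbf z-\mathbf e_s$ for some $s$ in the support of $\mathbf z$. We call this $s$ the *vacant* strategy. Within a class, each $n_t$ takes at most the two values $z_t-1$ and $z_t$.

Different classes are disjoint. Indeed, $\mathbf n$ and $\mathbf z$ have the same support, and (2) identifies the vacant strategy as the one whose pair $(s,n_s)$ is largest on that support.

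On $\mathcal C_{\mathbf z}$ define the probability measure
$$
\pi_{\mathbf z}(\mathbf x)=\binom{N+1}{z_1,\dots,z_m}^{-1}\prod_{i=1}^p\binom{\rho_iN}{n_{i,1},\dots,n_{i,m}}.\tag{5}
$$
It is the law of the state when strategies are assigned to the agents uniformly at random, subject to the state lying in $\mathcal C_{\mathbf z}$. Let $Q_{\mathbf z}$ be the chain on $\mathcal C_{\mathbf z}$ in which the active agent adopts the vacant strategy.

**Lemma 2.** *The measure $\pi_{\mathbf z}$ is invariant for $Q_{\mathbf z}$, and $\|Q_{\mathbf z}^k(\mathbf x,\cdot)-\pi_{\mathbf z}\|\le m^{N/2}e^{-k/N}$ for all $\mathbf x\in\mathcal C_{\mathbf z}$ and $k\ge0$.*

*Proof.* Take $N+1$ seats, of which $z_s$ carry the label $s$, and place the agents on distinct seats. At each step, move the active agent to the empty seat. This is the walk in (F2), which is irreducible and symmetric.

Let each agent play the label of her seat. The population state then evolves by $Q_{\mathbf z}$. Every assignment of strategies with state in $\mathcal C_{\mathbf z}$ arises from exactly $\prod_sz_s!$ seatings. Hence $Q_{\mathbf z}$ is irreducible and reversible with respect to $\pi_{\mathbf z}$.

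Eigenfunctions of $Q_{\mathbf z}$ lift to the walk, so its eigenvalues are multiples of $1/N$. The vacant strategy always has a player, so $Q_{\mathbf z}$ has a positive diagonal and $-1$ is not an eigenvalue. Apply (F3) with $\lambda=1-1/N$ and $\pi_{\mathbf z}(\mathbf x)\ge m^{-N}$. ∎

### C. Strategies with few players

Define the *gap* of a state by
$$g(\mathbf x)=h(\mathbf x)-\sum_sy_s\bar u_s(y_s).$$
The next lemma is the only place where Assumption 2 is used.

**Lemma 3.** *There is $\kappa\in(0,1)$ such that, for large $N$:*

1. *every nonzero entry of a stable allocation is at least $\kappa N$;*
2. *every $\kappa$-diverse state with $y_b\le\kappa$ has $g\ge\kappa$.*

*Moreover, as $N\to\infty$, every limit point of vectors $\mathbf z/N$ with $\mathbf z\in\mathcal Z_N$ is an equilibrium.*

*Proof.* Each property is preserved when $\kappa$ is decreased, so we treat them separately.

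Part 1) Take stable allocations with $N\to\infty$, a fixed support $\mathcal T$, and $\mathbf z/N\to\mathbf y$. By (2), the numbers $\bar u_s(y_s)$, $s\in\mathcal T$, are equal. So $\mathbf y$ is an equilibrium, and Assumption 2 forces $y_s>0$ for all $s\in\mathcal T$. Compactness gives Part 1 and the last statement.

Part 2) Suppose it fails. Then for each $j$ there is a $(1/j)$-diverse state with $y_b\le1/j$ and $g<1/j$. Pass to a subsequence along which $b$ is fixed, a highest earner playing $b$ has a fixed type $i$, and $\mathbf y\to\mathbf y^*$. Then $y^*_b=0$ and $h\to v:=u_{i,b}(0)$.

Diversity gives $v\ge\bar u_s(y^*_s)$ whenever $y^*_s>0$. The bound on $g$ gives $v\le\sum_sy^*_s\bar u_s(y^*_s)$. Hence $\mathbf y^*$ is an equilibrium with value $u_{i,b}(0)$, contrary to Assumption 2. ∎

The highest earning is a discontinuous function of the state, but it cannot fall quickly along a trajectory. Let $\omega$ be a common nondecreasing modulus of continuity of the utilities.

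**Lemma 4.** *Along every trajectory, $h(k')\ge h(k)-mp\,\omega((k'-k)/N)$ for all $k\le k'$.*

*Proof.* At each time $j$, choose a pair $a_j=(i,b(j))$ that is present and earns $h(j)$. Nobody leaves $b(j)$ at step $j$, so $a_j$ is still present at time $j+1$.

Suppose $k<k'$, and let $j$ be the last time in $[k,k')$ with $a_j=a_k$. Then
$$h(j+1)\ge u_{a_k}(\mathbf y(j+1))\ge h(k)-\omega((k'-k)/N).$$
Repeat the argument from $j+1$ until $k'$ is reached. Each round uses a new pair, so there are at most $mp$ rounds. ∎

By Lemma 4 and uniform continuity, there is $\tau\in(0,1)$, independent of $N$, such that
$$
g(k')\ge g(k)-\kappa/2\qquad\text{whenever }0\le k'-k\le\tau N.\tag{6}
$$
Through Section VI-B, fix
$$\delta=\frac{\kappa\tau}{16m},\qquad M=\lceil\delta N\rceil,$$
and take $\eta,k_0,\beta_N$ from Lemma 1. "Diverse" now means $\delta$-diverse. We take $N$ large enough that $M+1\le2\delta N$. A strategy is *scarce* if $1\le n_s\le M$.

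**Lemma 5.** *For large $N$, the preferred strategy in a diverse state of a class is the vacant one. Consequently, if $\mathbf z(k)\in\mathcal Z_N$ and $\mathbf x(k+1)$ is diverse, then $\mathbf z(k+1)=\mathbf z(k)$.*

*Proof.* By Lemma 3, the vacant strategy $s$ has at least $\delta N$ players. If $b\ne s$, then (1) gives $(b,z_b)\succ(s,z_s-1)$, which contradicts (2). The second statement follows from (3). ∎

## V. Finite Horizon Approximation

We first show that the abstract state reaches a stable allocation quickly. In diverse states, the potentials can decrease only when an agent leaves a scarce strategy. The proof shows that these losses are outweighed by the gains that follow whenever a scarce strategy is preferred.

**Proposition 1.** *Under Assumptions 1 and 2, there is an integer $C_0$ such that, for large $N$ and every initial state,*
$$\mathbb P\big(\mathbf z(k)\in\mathcal Z_N\text{ for some }k\le C_0N^2\big)\ge1/2.$$

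*Proof.* Consider the window $k_0\le k<k_0+W$, where $W\le N^3$. All constants below are independent of $W$ and of the initial state. A time $k$ in the window is

- *faulty* if $\mathbf x(k)$ or $\mathbf x(k+1)$ is not diverse;
- a *trigger* if $\mathbf x(k)$ is diverse and $b(k)$ is scarce;
- *charged* if $0\le k-j\le\tau N$ for some trigger $j$;
- an *exit* if $S_k\ne b(k)$ and $S_k$ is scarce at time $k$.

Let $F$, $G$ and $L$ count the faulty times, the charged times and the exits, respectively. Let $L'$ count the uncharged exits. By Lemma 1, $\mathbb EF\le2N^3\beta_N\le1$.

Whether $k$ is charged is determined by the trajectory up to time $k$. By Lemma 3 and (6), $g(k)\ge\kappa/2$ at every charged time.

At a time that is neither faulty nor an exit,
$$
\mathbf z(k+1)=\mathbf z(k)\quad\text{or}\quad(b',n'_{b'})\succ(S_k,n'_{S_k}).\tag{7}
$$
To see this, note that nothing changes if $S_k=b(k)$. Otherwise $n'_{S_k}\ge M$, and (7) follows from (1) and (3).

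*Step 1: uncharged exits.* Call a time *quiet* if it is neither faulty nor charged. Consider $R=\sum_s\min(n_s,M)\in[0,mM]$. At a quiet time the preferred strategy is not scarce. So $R$ does not increase, and it falls by one at an exit. A run of consecutive quiet times therefore contains at most $mM$ exits.

Consider the stretch between two successive maximal runs. If it contains no faulty time, then its first time is charged while the preceding time is not. That first time is thus a trigger, and the stretch contains at least $\tau N$ charged times. So there are at most $1+F+G/(\tau N)$ maximal runs. By the choice of $\delta$,
$$
L'\le F+mM(1+F)+\frac\kappa8G.\tag{8}
$$

*Step 2: the utility potential.* Take $w(s,r)=\bar u_s(r/N)$. Then $\Phi_w\in[0,N+1]$, and its increments are at least $-1$. By (4) and (7), they are nonnegative at times that are neither faulty nor exits.

At every time, (4) and Lemma 4 bound the increment below by
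$$
h(k+1)-\bar u_{S_k}(y'_{S_k})\ge h(k)-\bar u_{S_k}(y_{S_k}(k))-(mp+1)\,\omega(1/N).
$$
The conditional mean of the right side is $g(k)-(mp+1)\omega(1/N)$. For large $N$, this is at least $\kappa/4$ at charged times. Summing separately over charged and uncharged times gives
$$
N+1\ge\frac\kappa4\mathbb EG-\mathbb EF-\mathbb EL'.
$$
Together with (8), this yields $\mathbb EG=O(N)$ and $\mathbb EL'=O(N)$. Hence $\mathbb EL\le\mathbb EL'+\mathbb EG=O(N)$.

*Step 3: times with a scarce strategy.* If the preferred strategy is scarce, the time is charged or faulty. If another strategy is scarce, an exit occurs with conditional probability at least $1/N$. So the expected number of times with a scarce strategy is at most
$$\mathbb EG+\mathbb EF+N\,\mathbb EL=O(N^2).$$

*Step 4: the rank potential.* Following [9], now let $w(s,r)$ be the number of pairs below $(s,r)$ in the order $\succ$. Then $\Phi_w\in[0,m(N+1)^2]$, and its increments are at least $-m(N+1)$. By (7), it rises by at least one whenever $\mathbf z$ changes at a time that is neither faulty nor an exit. The number $K$ of changes of $\mathbf z$ in the window therefore satisfies
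$$
\mathbb EK\le m(N+1)^2+\big(m(N+1)+1\big)\,\mathbb E(F+L)=O(N^2).
$$

Suppose that no strategy is scarce at time $k$ and that $\mathbf z=\mathbf z(k)\notin\mathcal Z_N$. Then $(t,z_t)\succ(s,z_s-1)$ for some distinct $s,t$ in the support of $\mathbf z$. With conditional probability at least $\delta$, we have $S_k=s$. In that case either $k$ is faulty, or (1) shows that $b(k+1)\ne s$, so that $\mathbf z$ changes. The expected number of such times $k$ is thus at most $\mathbb E(K+F)/\delta=O(N^2)$.

By Steps 3 and 4, the expected number of times in the window with $\mathbf z(k)\notin\mathcal Z_N$ is at most $C_1N^2$, for some constant $C_1$. Take $W=\lceil2C_1N^2\rceil$ and apply Markov's inequality. Since $k_0=O(N)$, the proposition follows. ∎

For a signed measure $\nu$ on the states, put
$$
\Theta\nu=\nu-\sum_{\mathbf z\in\mathcal Z_N}\nu(\mathcal C_{\mathbf z})\,\pi_{\mathbf z}.
$$
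The map $\Theta$ is linear, has norm at most 2, and annihilates every $\pi_{\mathbf z}$. So $\|\Theta\nu\|$ is at most twice the distance from $\nu$ to any mixture of the $\pi_{\mathbf z}$. If $\nu$ is a probability measure, its mass outside the classes is at most $\|\Theta\nu\|$.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C>0$ such that the following hold for large $N$, every initial state and every $k\ge CN^3$.*

1. *The law $\nu_k$ of $\mathbf x(k)$ satisfies $\|\Theta\nu_k\|\le e^{-cN}$.*
2. *With probability at least $1-e^{-cN}$, the trajectory stays in a single class throughout $[k,k+e^{cN}]$. On this event, the share of every strategy varies by at most $1/N$ over that interval.*

*Proof.* Let $T_1=k_0+C_0N^3$, $T=T_1+N^3$ and $c=\eta^2/20$. It suffices to treat $k=T$, because for larger $k$ we can condition on $\mathbf x(k-T)$.

Let $\sigma$ be the first time $j\ge k_0$ with $\mathbf z(j)\in\mathcal Z_N$. Applying Proposition 1 on $N$ successive intervals gives $\mathbb P(\sigma>T_1)\le2^{-N}$. Let $\mathcal E$ be the event that $\sigma\le T_1$ and that all states with indices in $[k_0,T+e^{cN}]$ are diverse. By Lemma 1,
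$$
\mathbb P(\mathcal E^{\mathrm c})\le2^{-N}+(T+e^{cN}+1)\beta_N=o(e^{-cN}).
$$
On $\mathcal E$, Lemma 5 keeps the abstract state constant from $\sigma$ to $T+e^{cN}$. This proves Part 2.

For Part 1, define a random state $\tilde{\mathbf x}$ as follows. If $\sigma\le T_1$, run $Q_{\mathbf z(\sigma)}$ from $\mathbf x(\sigma)$ until time $T$, using the same active agents as the original chain. Otherwise, let $\tilde{\mathbf x}$ be the state in which everyone plays strategy 1. The point mass at that state is $\pi_{(N+1)\mathbf e_1}$.

By the strong Markov property and Lemma 2, the law of $\tilde{\mathbf x}$ is within $m^{N/2}e^{-N^2}$ of a mixture of the $\pi_{\mathbf z}$. On $\mathcal E$ we have $\tilde{\mathbf x}=\mathbf x(T)$. Hence, for large $N$,
$$\|\Theta\nu_T\|\le4\,\mathbb P(\mathcal E^{\mathrm c})+2m^{N/2}e^{-N^2}\le e^{-cN}.\qquad∎$$

## VI. Asymptotic Approximation

### A. Invariant measures

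Theorem 2 already gives an exponential bound for invariant measures. We now sharpen it to a bound in terms of the explicit laws (5). Define
$$
\varepsilon_{\mathbf z}=\pi_{\mathbf z}\{\mathbf x:b(\mathbf x)\text{ is not the vacant strategy}\},\qquad\varepsilon(\mu)=\sum_{\mathbf z\in\mathcal Z_N}\mu(\mathcal C_{\mathbf z})\,\varepsilon_{\mathbf z}.
$$

**Theorem 3.** *Let $m\ge2$, and let Assumptions 1 and 2 hold. There are $c,C>0$ such that, for large $N$, every invariant probability measure $\mu$ satisfies*
$$
\Big\|\mu-\sum_{\mathbf z\in\mathcal Z_N}\mu(\mathcal C_{\mathbf z})\,\pi_{\mathbf z}\Big\|\le CN^3\varepsilon(\mu)\le e^{-cN}.
$$

*Proof.* Under $\pi_{\mathbf z}$, given $\mathbf n$, the players of a used strategy form a uniformly random set of a fixed size. By Lemma 3, this size is at least $\delta N$. The set misses type $i$ with probability at most $(1-\rho_i)^{\delta N}\le e^{-\eta N}$. By Lemma 5, $\varepsilon_{\mathbf z}\le mp\,e^{-\eta N}$, which gives the second inequality.

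The rows of $P$ and $Q_{\mathbf z}$ agree at every state of $\mathcal C_{\mathbf z}$ where the vacant strategy is preferred. So $\|\pi_{\mathbf z}P-\pi_{\mathbf z}\|\le2\varepsilon_{\mathbf z}$, and by telescoping,
$$
\|\pi_{\mathbf z}P^k-\pi_{\mathbf z}\|\le2k\varepsilon_{\mathbf z}.\tag{9}
$$
Let $\bar\mu=\mu-\Theta\mu$, and let $T=O(N^3)$ be as in the proof of Theorem 2. Since $\mu=\mu P^T$ and $\Theta\bar\mu=0$,
$$
\Theta\mu=\Theta(\bar\mu P^T-\bar\mu)+\sum_{\mathbf x}(\Theta\mu)(\mathbf x)\;\Theta\big(P^T(\mathbf x,\cdot)\big).
$$
By (9), the first term has norm at most $4T\varepsilon(\mu)$. By Theorem 2, the second has norm at most $\frac12\|\Theta\mu\|$ for large $N$. Thus $\|\Theta\mu\|\le8T\varepsilon(\mu)$. ∎

*Remark 2.* By (9), a chain started from $\pi_{\mathbf z}$ stays close to that law for exponentially many steps. So no stable allocation can be omitted from Theorem 2.

### B. Two strategies

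Let $H(q)=-q\ln q-(1-q)\ln(1-q)$, and put
$$
J(q,r)=\begin{cases}H(q)-(1-r)H\!\left(\dfrac q{1-r}\right),&q<1-r,\\[2mm]\infty,&q>1-r.\end{cases}
$$

**Corollary 1.** *For a regular population and large $N$, the following hold.*

1. *The stable allocations are $(N+1,0)$, $(0,N+1)$, and $\mathbf z_q=(\lfloor qN\rfloor+1,\,N-\lfloor qN\rfloor)$ for each attracting zero $q$.*
2. *Every invariant probability measure $\mu$ satisfies*
$$c\,\varepsilon(\mu)\le\|\Theta\mu\|\le CN^3\varepsilon(\mu).$$
3. *Let the types $a$ and $a'$ attain $\bar u_{\mathtt A}$ and $\bar u_{\mathtt B}$ at an attracting zero $q$. If $q\notin\{1-\rho_a,\rho_{a'}\}$, then*
$$
\varepsilon_{\mathbf z_q}=e^{-NI(q)+O(\ln N)},\qquad I(q)=\min\{J(q,\rho_a),\,J(1-q,\rho_{a'})\},
$$
*where $I(q)=\infty$ means $\varepsilon_{\mathbf z_q}=0$.*

*Proof.* Part 1) Allocations with a single used strategy are always stable. For $\mathbf z=(\ell+1,N-\ell)$ with $1\le\ell\le N-2$, condition (2) says that $\bar u_{\mathtt A}-\bar u_{\mathtt B}$ is nonnegative at $\ell/N$ and negative at $(\ell+1)/N$. The zeros are finitely many, interior and simple. So for large $N$ this holds exactly when $\ell=\lfloor qN\rfloor$ for an attracting zero $q$.

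Part 2) The upper bound is Theorem 3. Let $\mathcal B$ be the set of states that lie in a class and whose preferred strategy is not the vacant one. Then $\mu(\mathcal B)\ge\varepsilon(\mu)-\|\Theta\mu\|$.

Each state of $\mathcal B$ lies in some $\mathcal C_{\mathbf z_q}$. With probability at least $\delta$, a player of the vacant strategy is activated. The number of $\mathtt A$-players then becomes $\lfloor qN\rfloor-1$ or $\lfloor qN\rfloor+2$, so by Part 1 the new state lies in no class. Invariance gives $\|\Theta\mu\|\ge\delta\mu(\mathcal B)$. Hence $\|\Theta\mu\|\ge\delta\varepsilon(\mu)/2$.

Part 3) Let $\ell=\lfloor qN\rfloor$. With $\ell$ players of $\mathtt A$, strategy $\mathtt B$ can be preferred only if no type-$a$ agent plays $\mathtt A$. There are $\binom{(1-\rho_a)N}{\ell}$ such assignments of strategies, and there are none for large $N$ if $q>1-\rho_a$.

Since $a$ is the unique maximizer at $q$, strategy $\mathtt B$ is indeed preferred in such an assignment whenever some type-$a'$ agent plays $\mathtt B$. If $q<1-\rho_a$, this is true for at least a fraction $1-q/(1-\rho_a)$ of them.

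The same argument applies with $\ell+1$ players of $\mathtt A$, after exchanging the strategies. Thus $\varepsilon_{\mathbf z_q}$ is within constant factors of
$$
\left[\binom{(1-\rho_a)N}{\ell}+\binom{(1-\rho_{a'})N}{N-\ell-1}\right]\Big/\binom{N+1}{\ell+1},
$$
and Stirling's formula gives the claim. ∎

For a regular population, every invariant measure therefore gives probability at least $1-e^{-cN}$ to the event that the number of $\mathtt A$-players is $0$, $N$, $\lfloor qN\rfloor$ or $\lfloor qN\rfloor+1$ for an attracting zero $q$. Together with Lemma 1, this implies Theorem 1 with the non-attracting equilibria removed.

**Revisiting Example 1.** The function $\bar u_{\mathtt A}-\bar u_{\mathtt B}$ has one zero in $(0,\theta)$ and two more at $1-3\theta$ and $1-\theta$. The population is regular, and its only attracting zero is $q=1-3\theta$. The example is built from a left wall and a right wall in the sense of [3].

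Let $\mathcal I=[3\theta,\,1-3\theta+1/N]$. When $y\in\mathcal I$, both strategies have more than $\theta N$ players, so type 1 plays both. Therefore $\mathtt A$ is preferred exactly when $y=3\theta$, or when $y\le1-3\theta$ and some type-2 agent plays $\mathtt A$. In particular, $y$ never leaves $\mathcal I$.

Both endpoints can be reached from every state with $y\in\mathcal I$. When $\mathtt A$ is preferred, activate a type-1 player of $\mathtt B$. When $\mathtt B$ is preferred, activate a player of $\mathtt A$, of type 2 if possible. Eventually no type-2 agent plays $\mathtt A$, and $y$ descends to $3\theta$. Then activate a type-2 agent, followed by players of $\mathtt B$ only, until $y$ reaches the right endpoint.

The chain is finite, so for every admissible $N$ and every initial state with $y\in\mathcal I$,
$$
\limsup_{k\to\infty}y(k)-\liminf_{k\to\infty}y(k)=1-6\theta+1/N\quad\text{almost surely}.
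$$
This is also the width of every fluctuation set inside $\mathcal I$, which is the amplitude of [2, Definition 2]. It does not tend to zero. The vanishing amplitude asserted in [1, Corollary 1] thus requires a restriction, such as the time window in Theorem 2.

Finally, let $\mu$ be an invariant measure supported on $\{y\in\mathcal I\}$. Only the class of $\mathbf z_q$ meets this set, so its mass tends to one. Corollary 1, with $a=2$ and $a'=1$, gives
$$\|\Theta\mu\|=e^{-NJ(1-3\theta,\,\theta/2)+O(\ln N)}.$$
The exponent is finite, so the exponential order in Theorem 3 is best possible.

### C. General utilities

We now drop Assumptions 1 and 2. The following lemma is the usual passage from invariant measures to the mean dynamics (compare [5]), combined with Lemma 1.

**Lemma 6.** *Let $\mu_N$ be invariant probability measures, and let $\nu$ be a weak limit point, as $N\to\infty$, of the laws of $(\mathbf y,b)$ under $\mu_N$. Then*
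$$
\int\nabla f(\mathbf y)\cdot(\mathbf e_b-\mathbf y)\,d\nu=0\qquad\text{for all }f\in C^1(\mathbb R^m).\tag{10}
$$
*Moreover, $\nu$-almost surely, $\bar u_b(\mathbf y)\ge\bar u_s(\mathbf y)$ for all $s$ with $y_s>0$.*

*Proof.* The conditional mean increment of $Nf(\mathbf y)$ is $\nabla f(\mathbf y)\cdot(\mathbf e_b-\mathbf y)+o(1)$, uniformly in the state. Its integral under $\mu_N$ is zero, which gives (10).

For $\delta\in(0,1)$, the set $\{y_s>\delta,\ \bar u_b<\bar u_s\}$ is open in $\Delta\times[m]$, and no $\delta$-diverse state maps into it. By Lemma 1, it is $\nu$-null. Let $\delta\to0$. ∎

**Proposition 2.** *Suppose that some $\Psi\in C^1(\mathbb R^m)$ satisfies $\partial_s\Psi=\bar u_s$ on $\Delta$ for all $s$. Then the conclusion of Theorem 1 holds, for any number of strategies. In particular, it holds under Assumption 1 alone.*

*Proof.* Taking $f=\Psi$ in (10) gives $\int\sum_sy_s(\bar u_b-\bar u_s)\,d\nu=0$. By Lemma 6, every summand is almost surely nonnegative. Hence $\mathbf y\in\mathcal Q$ almost surely. By Lemma 1, $\mathbf x-\boldsymbol\rho\mathbf y^\top\to0$ in probability under $\mu_N$, and the conclusion follows.

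Under Assumption 1, extend each $\bar u_s$ continuously to $\mathbb R$ and take $\Psi(\mathbf y)=\sum_s\int_0^{y_s}\bar u_s(r)\,dr$. ∎

**Revisiting Example 2.** Write $v_s=u_{2,s}$ and $V=\max_sv_s$. On $\Delta$ we have $v_s\le1$ and $\sum_sv_s=-1$. The set $\{V\le0\}$ is the triangle whose vertices are the cyclic shifts of $(1,2,4)/7$. Its boundary $\Gamma=\{V=0\}$ is a Shapley triangle. The use of $V$ to study it is due to Gaunersdorfer and Hofbauer [13].

The flow $\dot{\mathbf y}=\mathbf e_t-\mathbf y$ traverses the side $\{v_t=0\}$ in time $\ln2$, going from $(y_t,y_{t+1},y_{t+2})=(1,2,4)/7$ to $(4,1,2)/7$. The three sides form a periodic orbit $\gamma$ of period $3\ln2$, along which every share ranges over $[1/7,4/7]$.

On $\{V\le0\}$ every share is at least $1/7$, so
$$
u_{1,s}\le-1<V\quad\text{for all }s\text{, on }\{V\le0\}.\tag{11}
$$
At each point of $\Gamma$, it follows that one $\bar u_s$ is zero and another is negative. So $\Gamma$ contains no equilibrium.

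Let $\mathcal Y_N$ be the set of states in which every $n_s\ge N/10$, with equality for at most one $s$.

**Theorem 4.** *In Example 2, the chain never leaves $\mathcal Y_N$. For any invariant probability measures $\mu_N$ supported on $\mathcal Y_N$, the law of $\mathbf y$ converges weakly to that of $\gamma(U)$, where $U$ is uniform on $[0,3\ln2]$. In particular, the conclusion of Theorem 1 fails for this population.*

*Proof.* Suppose that $n_s=N/10$ in a state of $\mathcal Y_N$. Type 2 has only $N/20$ members, so some type-1 agent plays $s$. She earns $7/5$, which is more than any player of another strategy earns. Hence $s$ is preferred. Any switch then raises $n_s$ above $N/10$ and lowers just one other count by one. If instead all counts exceed $N/10$, at most one of them falls, by one. So $\mathcal Y_N$ is closed.

Let $\nu$ be a limit point as in Lemma 6. Almost surely every $y_s\ge1/10$, so $b$ maximizes $\bar u_s$. Hence $b$ either minimizes $y_s$ or maximizes $v_s$. Also,
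$$
v_s(\mathbf y)\ge0\ \Longrightarrow\ y_{s-1}>y_{s+1}\ \Longrightarrow\ s-1\text{ does not have the smallest share}.\tag{12}
$$

*Step 1: $V\ge0$ almost surely.* Let $\phi(r)=-\min(r,0)^2$, which is nondecreasing and has a Lipschitz derivative. At a given state, choose a maximizer $t$ of $v_s(\mathbf y)$, taking $t=b$ when possible. Since $V\ge v_t$ at the next state and $v_t$ is linear,
$$
N\,\mathbb E\big[\phi(V(\mathbf y'))-\phi(V(\mathbf y))\,\big|\,\mathbf x\big]\ge\phi'(V)\big(v_t(\mathbf e_b)-V\big)-O(1/N).
$$
In a $(1/7)$-diverse state with $V<0$, (11) gives $t=b$, and $v_b(\mathbf e_b)=0$. So the first term on the right equals $2\min(V,0)^2$ in every $(1/7)$-diverse state. It is bounded in the other states. Integrating and using Lemma 1, we obtain $\int\min(V,0)^2\,d\mu_N=O(1/N)$.

*Step 2: ties have no mass.* On $\{V\ge0\}$, a tie for the maximum occurs only on the sets
$$\mathcal T_t=\{v_{t-1}=v_t=V\ge0\},\qquad t\in[3].$$
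On $\mathcal T_t$ we have $v_{t+1}\le-1$. By (12), almost surely only $t$ can have the smallest share there, so $b\in\{t-1,t\}$.

Put $D=v_t-v_{t-1}$ and $\chi=\max(v_t-v_{t+1},0)^2$. Apply (10) to $f=\chi\,\epsilon\arctan(D/\epsilon)$ and let $\epsilon\to0$. Bounded convergence and Step 1 give
$$\int_{\mathcal T_t}\chi(\mathbf y)\,D(\mathbf e_b)\,d\nu=0.$$
On $\mathcal T_t$ we have $\chi\ge1$, while $D(\mathbf e_{t-1})=1$ and $D(\mathbf e_t)=2$. Thus $\nu(\mathcal T_t)=0$.

*Step 3: $V=0$ almost surely.* The maximizer $t=t(\mathbf y)$ of $v_s$ is now almost surely unique. Apply (10) to $f=\lambda^{-1}\ln\sum_se^{\lambda v_s}$ and let $\lambda\to\infty$. This gives
$$\int V\,d\nu=\int v_t(\mathbf e_b)\,d\nu.$$
By (12), $b\ne t-1$, so $v_t(\mathbf e_b)\le0$. With Step 1, this forces $V=0$ almost surely. By (11), we then have $b=t$.

*Step 4: identification of the limit.* Use $\gamma^{-1}$ to transport the law of $\mathbf y$ to a measure $\tilde\nu$ on the circle $\mathbb R/(3\ln2)\mathbb Z$. By Step 2, the three vertex times have no mass.

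Let $\psi$ be a smooth function on the circle that has integral zero and vanishes near the vertex times. Its primitive, viewed on $\Gamma$, is smooth along each side and constant near each vertex. It therefore extends to some $f\in C^1(\mathbb R^3)$. By Step 3, $\mathbf e_b-\mathbf y$ is almost surely the velocity of $\gamma$, so (10) reads $\int\psi\,d\tilde\nu=0$.

Hence $\tilde\nu$ is a constant multiple of Lebesgue measure away from the vertex times, and so it is uniform. All limit points thus give the same law of $\mathbf y$.

Since $\Gamma$ and $\mathcal Q$ are disjoint compact sets, some neighborhood of $\mathcal Q$ has probability tending to zero. ∎

By the ergodic theorem for finite chains, the long-run empirical distribution of a trajectory started in $\mathcal Y_N$ is almost surely an invariant measure supported on $\mathcal Y_N$. Theorem 4 therefore describes how such a trajectory spends its time. By contrast, the large excursions in Example 1 occupy an exponentially small fraction of the time.

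## VII. Concluding Remarks

When each strategy's utility depends only on its own share and no unused strategy ties at an equilibrium, a large population of highest-earning imitators behaves, up to an exponentially small error, like $N$ agents moving among $N+1$ labeled seats. Its fluctuations then involve at most one agent per strategy over exponentially long periods. For general matrix games, three strategies and two types suffice for oscillations that do not shrink with the population size.

We have not determined the weights $\mu(\mathcal C_{\mathbf z})$ in Theorem 3, and we do not claim that the waiting time $O(N^3)$ in Theorem 2 is optimal. The one-agent description also relies on breaking ties by a fixed order of the strategies.
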